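# Tri-Objective Online Traffic Shaping with Small Bids: A Proof by One Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

In traffic shaping, a search engine answers queries online while pursuing three objectives: relevance, guaranteed clicks, and the number of items sold. Sun et al. (2021) showed that splitting the traffic with probabilities $p_1,p_2,p_3$ is $(p_1,\ p_2(1-e^{-1/p_2}),\ p_3/(1+p_3))$-competitive on any query sequence fixed in advance, in the limit where click probabilities are small relative to click targets. Their proof uses a different argument for each objective, including a primal-dual analysis of a configuration LP. We obtain all three ratios from one short induction on the number of remaining queries. The only analytic fact used is $1-e^{-z}\le z$. The proof also gives an explicit bound before the limit: if no click probability exceeds an $\varepsilon$ fraction of its item's target, the second ratio is at least $(p_2-\varepsilon)(1-e^{-1/p_2})$.

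## 1 Introduction

A product search engine serves sellers as well as buyers. It should show relevant items, deliver the clicks it has promised, and help new items make a first sale. These goals compete for the same slots, and each page must be filled before the next query is known.

A natural policy assigns each query to a randomly chosen objective. Esfandiari, Korula, and Mirrokni (2016) analyzed this policy for two objectives. Sun et al. (2021) treated the three objectives above, with several slots per page. They handle relevance by the optimality of greedy, and sales by a charging argument for submodular functions. For clicks, they introduce a configuration LP, maintain a dual solution along a virtual allocation, and check its feasibility through an integral approximation. The click guarantee contains the $1-1/e$ theorem for AdWords (Mehta et al. 2007), whose standard short proof is also primal-dual (Buchbinder, Jain, and Naor 2007).

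Our approach is to prove a stronger statement. The algorithm ranks items by a weight times a *discount*, which can only fall as the item accumulates value. We show that, up to a fixed factor, **an item's current discount is the fraction of the optimum's future value at that item that the algorithm can still count toward its total**. This statement makes sense in every state, so it can be proved by removing one query. In the initial state it is the theorem. The paper makes two contributions.

- First, we give a self-contained proof of the main theorem of Sun et al., under their small-bids assumption and with an explicit error term.

  **Theorem 1.** *Let $p_1,p_2,p_3\ge0$ and $p_1+p_2+p_3\le1$. There is a randomized online algorithm for tri-objective traffic shaping that is*
  $$\Big(p_1,\ \ (p_2-\varepsilon)\big(1-e^{-1/p_2}\big),\ \ \frac{p_3}{1+p_3}\Big)\text{-competitive}$$
  *on every instance, fixed in advance, whose click probabilities $v_{ij}$ and click targets $C_i$ satisfy $v_{ij}\le\varepsilon C_i$. The algorithm does not depend on $\varepsilon$. In particular, as $\max_{i,j}v_{ij}/C_i\to0$, it is $(p_1,\ p_2(1-e^{-1/p_2}),\ p_3/(1+p_3))$-competitive. For $p_2=0$ the second ratio is read as $0$.*

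- Second, one argument covers all three objectives, which differ only in a short calculation about displaying one item once. The proof needs no linear program, dual solution, integral, or submodularity argument.

The scoring rules and the limiting ratios come from the earlier work. Our contribution is the analysis.

Sections 2 and 3 fix the definitions and the problem. Section 4 contains the algorithm and the entire proof. Section 5 compares it with earlier proofs, and Section 6 concludes.

## 2 Preliminaries

**Online welfare maximization with multiple allocation.** A finite set $\mathcal I$ of items is known at the start, and finitely many queries arrive one at a time. Query $j$ comes with candidates $N(j)\subseteq\mathcal I$ and a number of slots $b_j\le|N(j)|$. It must be answered at once with a *page*, that is, a set of $b_j$ items from $N(j)$. An *allocation* chooses a page for every query. We describe it by the sets $S_i$ of queries to which item $i$ is shown. For valuations $w_i$, its *welfare* is $\sum_i w_i(S_i)$. We write $S\cup j$ and $S\setminus j$ for adding and removing one query.

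**Competitive ratio.** The instance is arbitrary, but it does not depend on the algorithm's random choices. An algorithm is $(c_1,c_2,c_3)$-competitive if, for each $k$, its expected welfare in objective $k$ is at least $c_k$ times the largest welfare of any allocation in that objective. Each objective is thus compared with its own offline optimum.

## 3 Problem Statement and Formulation

On arrival, query $j$ reveals for each candidate $i$ a relevance score $r_{ij}\ge0$, a click probability $v_{ij}\in[0,1]$, and a purchase probability $u_{ij}\in[0,1]$. The three objectives are the welfares of the following valuations.

- **Relevance.** $f_i(S)=\sum_{j\in S}r_{ij}$.
- **Guaranteed clicks.** $g_i(S)=\min\{\sum_{j\in S}v_{ij},\,C_i\}$, where the target $C_i>0$ is known and $v_{ij}\le\varepsilon C_i$.
- **Number of sold items.** $h_i(S)=1-\prod_{j\in S}(1-u_{ij})$.

For an item with no click guarantee, set $v_{ij}=0$ and $C_i=1$. For an item whose sale is not counted, set $u_{ij}=0$.

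Let $w_i$ stand for $f_i$, $g_i$ or $h_i$, and let the *weight* $a_{ij}$ be $r_{ij}$, $v_{ij}$ or $u_{ij}$ accordingly. Each $w_i$ is nondecreasing, vanishes on $\emptyset$, and satisfies

$$w_i(S\cup j)\le w_i(S)+a_{ij}. \tag{1}$$

This is clear for $f_i$ and $g_i$. For $h_i$, adding $j\notin S$ raises the value by $u_{ij}(1-h_i(S))$.

## 4 Traffic Splitting Algorithm

### The Algorithm

Each objective drawn with probability $p>0$ gives item $i$ a discount $d_i(S)\ge0$, listed below. The constant $q\le p$ is used only in the analysis.

| Objective | $p$ | Weight $a_{ij}$ | Discount $d_i(S)$ | $q$ |
|---|---|---|---|---|
| Relevance | $p_1$ | $r_{ij}$ | $1$ | $p_1$ |
| Clicks | $p_2$ | $v_{ij}$ | $1-\exp\dfrac{g_i(S)-C_i}{p_2C_i}$ | $p_2-\varepsilon$ |
| Sold items | $p_3$ | $u_{ij}$ | $\dfrac{1-h_i(S)}{1+p_3}$ | $p_3$ |

> **Algorithm 1.** Start with $S_i=\emptyset$ for all $i$. When query $j$ arrives:
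>
> 1. Draw objective $k$ with probability $p_k$, independently of the past.
> 2. Let $T$ consist of $b_j$ candidates with the largest *scores* $a_{ij}d_i(S_i)$ for that objective. If no objective was drawn, let $T$ be any page.
> 3. Display $T$, and add $j$ to $S_i$ for each $i\in T$.

From now on, fix one objective. If $q\le0$, Theorem 1 is trivial for it, so assume $q>0$. Scores are nonnegative, and with probability at least $p$ the displayed page has the largest total score. Hence, in any state and for any page $T^*$ for query $j$,

$$\mathbb E\sum_{i\in T}a_{ij}d_i(S_i)\ \ge\ q\sum_{i\in T^*}a_{ij}d_i(S_i). \tag{2}$$

### The Effect of One Display

The gain from a display covers both its score and the resulting fall in the discount.

**Lemma 1.** *Suppose that showing item $i$ to a new query $j$ raises $w_i$ by $\Delta$ and changes the discount from $d$ to $d'$. Then, for every value $x$ taken by $w_i$,*

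$$\Delta\ \ge\ a_{ij}\,d+q\,x\,(d-d'). \tag{3}$$

*Proof.* Write $a=a_{ij}$. In each case $d'\le d$.

*Relevance.* Here $\Delta=a$ and $d=d'=1$.

*Clicks.* By the definition of the discount and $1-e^{-z}\le z$,
$$d-d'=(1-d')\big(1-e^{-\Delta/(pC_i)}\big)\le\frac{(1-d')\,\Delta}{pC_i}.$$
Either $\Delta=a$, or the target has been reached and $d'=0$. In both cases $\Delta d'=ad'$. Therefore
$$\Delta\ \ge\ ad'+pC_i(d-d')\ =\ ad+(pC_i-a)(d-d'),$$
and $pC_i-a\ge qC_i\ge qx$.

*Sold items.* Here $\Delta=(1+p)ad$ and $d-d'=\Delta/(1+p)=ad$. So $\Delta=ad+p(d-d')$, and $p\ge qx$ because $x\le1$. □

### The Guarantee from an Arbitrary State

**Lemma 2.** *Start Algorithm 1 from arbitrary sets $S_i$ of past queries, and run it on a fixed sequence of new queries. Let $G$ be the resulting increase in welfare. For every allocation $(O_i)$ of the new queries,*

$$\mathbb E[G]\ \ge\ q\sum_i d_i(S_i)\,w_i(O_i). \tag{4}$$

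*Proof.* We use induction on the number of new queries. If there are none, both sides are $0$.

Otherwise, let $j$ be the first new query, $T$ the algorithm's page for it, and $T^*=\{i:j\in O_i\}$. Put $x_i=w_i(O_i\setminus j)$, which does not depend on $T$. Let $\Delta_i$ be the gain of item $i$ from query $j$, and let $d_i,d_i'$ be its discounts before and after that query. For $i\notin T$ we have $\Delta_i=0$ and $d_i'=d_i$.

Apply the induction hypothesis to the state after $j$ and the allocation $(O_i\setminus j)$. Then apply Lemma 1 to each $i\in T$. This gives
$$\mathbb E[G\mid T]\ \ge\ \sum_i\big(\Delta_i+q\,d_i'x_i\big)\ \ge\ \sum_{i\in T}a_{ij}d_i+q\sum_i d_ix_i .$$
Average over $T$ using (2), and then use (1):
$$\mathbb E[G]\ \ge\ q\sum_{i\in T^*}d_i\,(x_i+a_{ij})+q\sum_{i\notin T^*}d_i\,x_i\ \ge\ q\sum_i d_i\,w_i(O_i). \qquad\square$$

**Proof of Theorem 1.** In Lemma 2, take every $S_i=\emptyset$ and let $(O_i)$ be optimal for the fixed objective. The factor $q\,d_i(\emptyset)$ is the same for all items. By the table, it equals $p_1$, $(p_2-\varepsilon)(1-e^{-1/p_2})$, or $p_3/(1+p_3)$, respectively. □

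### Remarks

The proof is complete, and it uses none of the following remarks.

**One draw per slot.** Sun et al. draw an objective afresh for each slot and fill the slot with that objective's best unused candidate. Theorem 1 also holds for this variant of Algorithm 1. When slot $t$ is filled, only $t-1$ candidates have been used. So, with probability at least $p$, the slot receives a score at least the $t$-th largest in $N(j)$. Summing over $t$ gives (2), which is all that Lemma 2 needs about the choice of page.

**The small-bids assumption cannot be dropped.** With $p_2=1$ and all $b_j=1$, the second objective is online budgeted allocation. Panigrahi and Zhang (2026, Theorem 1) prove that, for an absolute constant $\delta>0$, every randomized online algorithm has an input with unit budgets and bids in $\{0,\frac12,\frac34,1\}$ on which its ratio is at most $1-1/e-\delta$. The limiting ratios of Theorem 1 therefore cannot hold for unrestricted $v_{ij}/C_i$.

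**General submodular valuations.** Sun et al. prove the ratio $c=p/(1+p)$ for all monotone submodular valuations with $w_i(\emptyset)=0$. The same induction recovers this. Use the scores $m_i=w_i(S_i\cup j)-w_i(S_i)$, and replace (4) by
$$\mathbb E[G]\ge c\sum_i\big(w_i(S_i\cup O_i)-w_i(S_i)\big).$$
Put $x_i=w_i(S_i\cup(O_i\setminus j))-w_i(S_i)$. The induction hypothesis and monotonicity give $\mathbb E[G\mid T]\ge(1-c)\sum_{i\in T}m_i+c\sum_ix_i$. Since $(1-c)p=c$, averaging gives $\mathbb E[G]\ge c\,(\sum_{i\in T^*}m_i+\sum_ix_i)$. For $i\in T^*$, submodularity gives $m_i+x_i\ge w_i(S_i\cup O_i)-w_i(S_i)$, which completes the step.

## 5 Additional Related Work

**Origins of the algorithm.** The exponential discount is due to Mehta et al. (2007), who built on the Balance algorithm of Kalyanasundaram and Pruhs (2000). Random splitting between objectives, and ratios of the forms $p/(1+p)$ and $p(1-e^{-1/p})$, appear in Esfandiari, Korula, and Mirrokni (2016). Our scores are those of Sun et al. (2021), up to constant factors and truncation at the click target.

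**Comparison with earlier proofs.** Lemmas 1 and 2 replace the four lemmas of Sun et al. The shortest arguments we know for the single-objective AdWords bound and its fractional relatives use dual fitting (Buchbinder, Jain, and Naor 2007; Devanur, Jain, and Kleinberg 2013). Huang, Tang, and Wajc (2024) and Niazadeh and Udwani (2026) give recent expositions, and the latter also cover certificates that need no LP. A proof in this style has four steps:

1. Define certificate values for the queries and the items.
2. Show that each gain of the algorithm pays for the growth of the certificate.
3. Prove feasibility, by accumulating each item's increments and comparing its load at an arrival with its final load.
4. Bound the optimum by the certificate.

Lemma 1 is the counterpart of step 2, and splitting a gain into two parts is an idea taken from these proofs. For clicks, $qC_i(d_i(\emptyset)-d_i(S_i))$ corresponds to the item's dual variable. The two displayed lines in the proof of Lemma 2 replace the other three steps, for all three objectives at once. They involve only one query and one random draw, so random splitting and multiple slots cost nothing beyond inequality (2). Indivisible clicks, including a display that overshoots its target, cost only the term $-a$ in $pC_i-a$.

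**Related inductions and potentials.** Removing the first arrival is how Lehmann, Lehmann, and Nisan (2006) prove the ratio $1/2$ for greedy submodular allocation, and our last remark adapts their argument. Ma et al. (2020) bound a policy's future revenue from below by a function of the remaining capacities, when arrival distributions are known. For edge-weighted matching, Farhadi and Hajiaghayi (2026) use a potential argument that charges only for vertices the optimum still needs. Unrolling Lemma 2 gives a potential of that general kind. The step specific to this paper is the hypothesis (4), in which the algorithm's own discounts weight the optimum's remaining value. We have not seen it used for this problem or for AdWords.

## 6 Conclusions

The three guarantees of traffic splitting follow from one statement. From any state, on any fixed sequence of remaining queries, the algorithm's expected gain is at least $q$ times the discounted value of any allocation of those queries. This proves the theorem of Sun et al. under their small-bids assumption, with a loss of at most $\varepsilon$ in the click ratio before the limit is taken. To add a further objective, it suffices to give it a share $p$ of the traffic and to find nonnegative weights and discounts satisfying (1) and (3) for some $0<q\le p$.
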